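# Price systems and monotonicity in the horizon for binomial markets with transaction costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study power utility $z^\gamma/\gamma$ of terminal wealth in a binomial market with proportional transaction costs. For $0<\gamma<1$, Chiang, Shiu and Sheu proved that the dual value function is monotone in the price and in time separately. We determine when its one-period quotients are monotone in the price, in the same direction as the function itself. Equivalently, we determine when the optimal stock proportion is monotone in the horizon at every price between bid and ask. For $0<\gamma<1$ and every spread, this holds if and only if the frictionless optimal proportion $\pi^*$ lies in $[0,1]$. For $\gamma<0$ and $\pi^*<1$, it holds if and only if $\pi^*\le0$. For $\pi^*\notin\{0,1\}$ and small costs we solve the problem explicitly at all horizons. If moreover $\gamma\pi^*(1-\pi^*)<0$, both trading boundaries oscillate forever with the parity of the horizon.

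## 1. Introduction

Price systems turn utility maximization under transaction costs into a control problem. Chiang, Shiu and Sheu [4] carried this out for a binomial stock with ask price $aS$ and bid price $bS$, where $a=1+\lambda_0$ and $b=1-\lambda_1$. For $0<\gamma<1$, their Theorem 5 gives the value of $x_0$ in cash and $x_1$ shares, with $n$ periods remaining, as

$$\frac1\gamma\min_{b\le A\le a}(x_0+x_1SA)^\gamma D_n(A)^{1-\gamma}.\tag{1.1}$$

Here $D_n$ is their $\hat V_{T-n}$. Their Theorem 6 shows that $D_n(A)$ is monotone in $A$ and in $n$, and identifies where it equals one. This gives the optimal strategy when the horizon is too short to recover the spread.

In general the strategy is read from $\pi_n(A)=AD_n'(A)/(\mu D_n(A))$, where $\mu=\gamma/(\gamma-1)$. This is the optimal stock proportion at price $A$, and $\pi_n(a)$, $\pi_n(b)$ are the buying and selling boundaries. Monotonicity of $D_n$ in $A$ gives only the sign of $\pi_n$. We ask whether every factor $D_{n+1}/D_n$ has that monotonicity, that is, whether

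**(HM)** for every $A\in[b,a]$, the sequence $0=\pi_0(A),\pi_1(A),\pi_2(A),\dots$ is monotone.

For the Black–Scholes model with a positive risk premium, Dai and Yi [6] proved that both boundaries are monotone in time, for every constant relative risk aversion. In discrete time, Constantinides [5] established the no-trade cone. Gennotte and Jung [7] computed it and observed that it narrows and converges quickly as the horizon grows. Recursive descriptions are given in [3, 10], small-cost approximations in [9], and a long-run solution for logarithmic utility in [1]. Monotonicity in the spread, a different question, is studied for diffusions in [8]. We know of no earlier criterion for (HM).

Our main result is Theorem 6. Let $\pi^*$ be the optimal proportion without costs. Leaving aside the case $\gamma<0,\ \pi^*\ge1$, in every binomial model and at every positive spread,

$$\text{(HM) holds}\iff\gamma\,\pi^*(1-\pi^*)\ge0.\tag{1.2}$$

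In the remaining case $\max(\pi_n,1)$ is monotone, and an example shows that (HM) can depend on the spread. The failure in (1.2) occurs however fine the tree is. For a general spread it occurs at some $A\in[b,a]$, and for small spreads at every $A$, including both boundaries.

Section 2 sets up the market. Section 3 proves the positive result for all i.i.d. returns with finitely many values. Section 4 connects it with price systems and contains the main theorem. The converse, which is the main work, occupies Section 5. Section 6 treats small spreads.

## 2. Finite market with independent returns

The bond price is one. The gross stock returns are independent copies of a positive random variable $Z$ with finitely many values. Its least value is $d<1$ and its greatest is $u>1$. Throughout,

$$0<b<1<a,\qquad U(z)=z^\gamma/\gamma,\qquad\gamma<1,\quad\gamma\ne0.$$

Let $\pi^*$ maximize $EU(1+\pi(Z-1))$, and put $m_0=EZ$ and $m_1=EZ^\gamma/EZ^{\gamma-1}$. Then $m_0-1$ has the sign of $\pi^*$, and $m_1-1$ has the sign of $\pi^*-1$. If $\pi^*\notin\{0,1\}$, the open quadrant containing $(1-\pi^*,\pi^*)$ is denoted by $\mathcal Q^*$.

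A position $(x,y)$ consists of cash $x$ and stock worth $y$. Its liquidation value is $L(x,y)=\min(x+ay,x+by)$. Put

$$K=\{L>0\},\qquad K'=\{x+bdy>0,\ x+auy>0\}.$$

Thus $K'$ consists of the positions that remain in $K$ after one return. The value functions on $K$ are given by $v_0=U\circ L$ and

$$\begin{aligned}w_n(x,y)&=Ev_{n-1}(x,yZ),\qquad(x,y)\in K',\\ v_n(x,y)&=\sup\{w_n(x',y'):(x',y')\in K',\ L(x-x',y-y')\ge0\}.\end{aligned}\tag{2.1}$$

For $y\ne0$ define the *marginal prices* $A_n=\partial_yv_n/\partial_xv_n$ and

$$\tilde A_n=\frac{\partial_yw_n}{\partial_xw_n}=\frac{E[\partial_xv_{n-1}(x,yZ)\,ZA_{n-1}(x,yZ)]}{E[\partial_xv_{n-1}(x,yZ)]}.\tag{2.2}$$

Note that $A_0=a$ for $y<0$ and $A_0=b$ for $y>0$. Positive constants $c,C$, and those implicit in $\asymp$, never depend on $n$. The first part of the next lemma is the classical structure from [5].

**Lemma 1.** *The function $v_n$ is concave, homogeneous of degree $\gamma$, and $C^1$ off $\{y=0\}$. The marginal prices are nonincreasing as the ray turns counterclockwise. For $n\ge1$,*

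$$A_n=\operatorname{median}(b,\tilde A_n,a)\ \text{ on }K',\qquad A_n=A_0\ \text{ on }K\setminus K'.\tag{2.3}$$

*We have $v_n=w_n$ where $b<A_n<a$, and $v_n=B_n^\theta U(x+\theta y)$ where $A_n=\theta\in\{a,b\}$, with constants $B_n^\theta>0$. Moreover, with $\tau_n=\gamma v_n(1,0)$,*

$$\gamma v_n\asymp\tau_nL^\gamma,\qquad\partial_xv_n\asymp\tau_nL^{\gamma-1}\qquad\text{on }K.\tag{2.4}$$

*Proof.* Use induction. The function $w_n$ inherits concavity, homogeneity and smoothness, so $\tilde A_n$ is monotone. At each edge of $K'$ exactly one weight in (2.2) tends to infinity. Hence $\tilde A_n$ tends to $au>a$ at one edge and to $bd<b$ at the other.

It follows that $w_n$ attains its maximum on each line $x+\theta y=1$ with $\theta\in[b,a]$. Call the maximum $B_n^\theta/\gamma$. For $\theta=a,b$ we have $v_n\le B_n^\theta U(x+\theta y)$, with equality beyond the maximizing ray, by trading to that ray. Between the two rays, concavity shows that no trade helps. The gradients match on these rays when $y\ne0$. This proves the first part.

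Let $\bar L=\max(x+ay,x+by)$. Then $v_n(L,0)\le v_n(x,y)\le v_n(\bar L,0)$, and $\bar L\asymp L$ on the closure of $K'$. On each of the two remaining sectors, $v_n/L^\gamma$ is constant. This gives the first estimate. The second follows from Euler's identity $\partial_xv_n=\gamma v_n/(x+A_ny)$. □

**Lemma 2.** (i) *For all $n$, we have $A_n=A_0$ on $\{y<0\}$ if $\pi^*\ge0$, on $\{y>0\}$ if $\pi^*\le0$, and on $\{x<0\}$ if $\pi^*\le1$.*

(ii) *If $\pi^*\notin\{0,1\}$, there is a compact interval of rays $\Sigma\subset K'\cap\mathcal Q^*$ such that, for all large $n$, $A_n=a$ on its clockwise side and $A_n=b$ on its other side.*

*Proof.* (i) Suppose $A_{n-1}=\theta$ on the region in question. There $\tilde A_n-\theta$ has the sign of $E[(Z-1)(x+\theta yZ)^{\gamma-1}]$, which is the sign of $\pi^*-\theta y/(x+\theta y)$. Now use (2.3) and induction.

(ii) By (2.4), the limits of $\tilde A_n$ at the edges of $K'$ are uniform in $n$, and $|\nabla\log(\gamma v_n)|\le C/L$. Euler's identity then gives, uniformly in $n$,

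$$\tilde A_{n+1}(1,y)=(1+o(1))\,E[ZA_n(1,yZ)]\qquad(y\to0),$$

$$\tilde A_{n+1}(x,1)=(1+o(1))\,\frac{EZ^\gamma}{E[Z^{\gamma-1}/A_n(x,Z)]}\qquad(x\to0).$$

Suppose $m_i>1$ and fix $m\in(1,m_i)$. A bound $A_n\ge\theta$ near the corresponding axis gives $A_{n+1}\ge\min(a,m\theta)$ in a smaller neighbourhood, chosen independently of $n$. After boundedly many iterations, $A_n=a$ in a fixed neighbourhood for all large $n$. If $m_i<1$ we obtain $A_n=b$ in the same way. Monotonicity of $A_n$ finishes the proof. □

## 3. Marginal prices and the horizon

We say that **(M)** holds on a quadrant if

$$y\,(A_{n+1}-A_n)\ge0\quad\text{for all }n\ge0$$

at its points in $K$.

Fix an open quadrant meeting $K$, with signs $(\epsilon_0,\epsilon_1)$, and write its rays as $(x,y)=(\epsilon_0,\epsilon_1e^s)$. Define

$$g(s)=(\epsilon_0+\epsilon_1e^s)^\gamma,\qquad\phi(s)=\frac{\epsilon_1e^s}{\epsilon_0+\epsilon_1e^s},\qquad\mathcal Pf(s)=Ef(s+\log Z).$$

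Then $g'=\gamma\phi g$, and $\phi'=\phi(1-\phi)$ has the sign of $xy$. Regard $F_n=\gamma v_n$ and $G_n=\gamma w_n=\mathcal PF_{n-1}$ as positive functions of $s$. Following the idea of [6], we use their logarithmic derivatives

$$\phi_n=\frac{F_n'}{\gamma F_n}=\phi(s+\log A_n),\qquad\tilde\phi_n=\frac{G_n'}{\gamma G_n}=\phi(s+\log\tilde A_n).$$

On $K'$ they satisfy

$$\phi_n=\operatorname{median}\big(\phi(s+\log b),\tilde\phi_n,\phi(s+\log a)\big).\tag{3.1}$$

Put

$$Q_n=\frac{F_{n+1}}{F_n},\qquad\delta_n=\epsilon_0(\phi_{n+1}-\phi_n),\qquad\tilde\delta_n=\epsilon_0(\tilde\phi_{n+1}-\tilde\phi_n),\qquad e_n=F_{n+1}\delta_n=\frac{\epsilon_0}{\gamma}F_nQ_n'.$$

Property (M) says exactly that $\delta_n\ge0$ for all $n$.

Let $E_nf=\mathcal P(F_nf)/\mathcal PF_n$, with associated variance $\operatorname{Var}_n$ and covariance $\operatorname{Cov}_n$. Since $\tilde\phi_{n+1}=E_n\phi_n$, we have $\tilde\delta_n=E_n\delta_{n-1}+\epsilon_0(E_n-E_{n-1})\phi_{n-1}$. Multiplying by $G_{n+1}$ gives

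$$G_{n+1}\tilde\delta_n=\mathcal Pe_{n-1}+G_n\operatorname{Cov}_{n-1}\Big(\gamma\phi_{n-1},\frac{\epsilon_0}{\gamma}Q_{n-1}\Big).\tag{3.2}$$

**Theorem 3.** *For every return law of Section 2 and every spread, (M) holds on each quadrant where $\gamma xy>0$. It holds on all quadrants if $0<\gamma<1$ and $0\le\pi^*\le1$, or if $\gamma<0$ and $\pi^*\le0$.*

*Proof.* If $\gamma xy>0$, then $\gamma\phi$ is increasing and $F_0$ is log-convex. Sums of log-convex functions are log-convex, and a median of nondecreasing functions is nondecreasing. By (2.3), (3.1) and induction, every $\gamma\phi_n$ is nondecreasing.

We have $\delta_0\ge0$ because $b\le A_1\le a$. If $\delta_{n-1}\ge0$, both arguments of the covariance in (3.2) are nondecreasing, so $\tilde\delta_n\ge0$. Thus $\delta_n\ge0$ on $K'$ by (3.1), and $\delta_n=0$ elsewhere. The last assertion follows from Lemma 2(i). □

## 4. Binomial model and price systems

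From now on $Z=u$ with probability $p\in(0,1)$ and $Z=d$ with probability $q=1-p$. Put

$$h_+=\log u,\qquad h_-=-\log d,\qquad H=h_++h_-,\qquad R_n(s)=s+\log A_n(s).$$

**Lemma 4.** *On every quadrant, $R_n(s+H)>R_n(s)$ and $\tilde A_n$ is strictly monotone. On $\mathcal Q^*$, for large $n$, we have $R_n(s+H)-R_n(s)\ge c$ on each fixed compact set, and $|A_n'|\ge c$ at all but finitely many points where $b<A_n<a$.*

*Proof.* If $xy<0$, then $A_n$ is nondecreasing in $s$, so $R_n(s+H)-R_n(s)\ge H$.

In the positive quadrant let $\Delta_n(s)=e^{R_n(s+H)}-e^{R_n(s)}$. By (2.2),

$$e^s\tilde A_n(s)=\alpha(s)e^{R_{n-1}(s+h_+)}+(1-\alpha(s))e^{R_{n-1}(s-h_-)},$$

with $c\le\alpha\le1-c$ by (2.4). The increment of this function from $s$ to $s+H$ is

$$\alpha(s+H)\Delta_{n-1}(s+h_+)+(1-\alpha(s))\Delta_{n-1}(s-h_-).$$

Taking medians, we obtain inductively

$$\Delta_n(s)\ge\min\{be^s(e^H-1),\,c\,\Delta_{n-1}(s+h_+)\}>0.$$

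If this quadrant is $\mathcal Q^*$, boundedly many iterations lead beyond $\Sigma$, where $\Delta_n=be^s(e^H-1)$ for large $n$. This gives the uniform bound.

By induction, $F_n$ is analytic off a finite set. There

$$\kappa_n:=\phi_n(1-\phi_n)-\phi_n'=|\phi_n(1-\phi_n)(\log A_n)'|.$$

The same identity holds with tildes. Since $\tilde\phi_n'=E_{n-1}\phi_{n-1}'+\gamma\operatorname{Var}_{n-1}\phi_{n-1}$,

$$\tilde\kappa_n=E_{n-1}\kappa_{n-1}+(1-\gamma)\operatorname{Var}_{n-1}\phi_{n-1}.$$

By the first part and (2.4), the variance is positive, and is bounded below on $\Sigma$ for large $n$. The remaining assertions follow. □

For $n\ge1$ and $A\in[b,a]$, the maximizer of $w_n$ on $x+Ay=1$ is therefore unique and continuous in $A$. Write its second coordinate as $\pi_n(A)/A$, and the maximum as $D_n(A)^{1-\gamma}/\gamma$. Put $D_0=1$ and $\pi_0=0$.

**Lemma 5.** (i) *We have*

$$D_n(A)=\operatorname{ext}\big\{p^{1-\mu}\alpha^\mu D_{n-1}(A^u)+q^{1-\mu}(1-\alpha)^\mu D_{n-1}(A^d)\big\},\tag{4.1}$$

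*over $0<\alpha<1$ and $A^u,A^d\in[b,a]$ with $\alpha uA^u+(1-\alpha)dA^d=A$. Here ext is a minimum for $\gamma>0$ and a maximum for $\gamma<0$.*

(ii) $AD_n'(A)=\mu\,\pi_n(A)D_n(A)$.

(iii) *(HM) is equivalent to (M) on all quadrants.*

For $\gamma>0$, (4.1) is the recursion of [4, Section 7], so our $D_n$ is the function in (1.1).

*Proof.* (i) Trading cannot increase $x+Ay$, so $v_n$ and $w_n$ have the same maximum on $x+Ay=1$. For $(x,y)$ on this line put $X_z=x+zA^zy$, $z\in\{u,d\}$. Then $\alpha X_u+(1-\alpha)X_d=1$, and

$$w_n(x,y)\le pD_{n-1}(A^u)^{1-\gamma}U(X_u)+qD_{n-1}(A^d)^{1-\gamma}U(X_d)\le\frac1\gamma\{\cdots\}^{1-\gamma},\tag{4.2}$$

with the braces of (4.1). The second inequality comes from maximizing over $X_u,X_d$.

At the maximizer, $w_n$ has a supergradient proportional to $(1,A)$. By the sum rule it arises from supergradients $\rho^z(1,A^z)$ of $v_{n-1}$ at $(x,yz)$. Take these $A^z$ and $\alpha=p\rho^u/(p\rho^u+q\rho^d)$. The first inequality in (4.2) is then an equality. Euler's identity gives $\rho^z=D_{n-1}(A^z)^{1-\gamma}X_z^{\gamma-1}$, which is the condition for equality in the second.

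(ii) Apply the envelope theorem to the maximum of $w_n(x,y)(x+Ay)^{-\gamma}$ over rays.

(iii) For $b<A<a$, $y\ne0$ and $(1-Ay,y)\in K$, Lemmas 1 and 4 give

$$\operatorname{sign}\big(A_n(1-Ay,y)-A\big)=\operatorname{sign}\big(\pi_n(A)-Ay\big).\tag{4.3}$$

Hence (M) holds everywhere exactly when the positive and negative parts of $\pi_n(A)$ are both nondecreasing in $n$. Since $\pi_0=0$, this is (HM). The cases $A=a,b$ follow by continuity. □

By (4.3) and Lemma 2(i), $\pi_n\ge0$ if $\pi^*\ge0$, and $\pi_n\le0$ if $\pi^*\le0$. So for $0<\gamma<1$, (HM) says that every $D_{n+1}/D_n$ is nonincreasing when $pu+qd\ge1$, and nondecreasing when $pu+qd\le1$.

**Theorem 6.** *Consider any binomial model, with any costs $\lambda_0>0$ and $0<\lambda_1<1$.*

(a) *If $0<\gamma<1$, then (HM) holds if and only if $0\le\pi^*\le1$, that is,*

$$1\le\frac{p(u-1)}{q(1-d)}\le\Big(\frac ud\Big)^{1-\gamma}.$$

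(b) *If $\gamma<0$ and $\pi^*<1$, then (HM) holds if and only if $\pi^*\le0$.*

(c) *If $\gamma<0$ and $\pi^*\ge1$, then $\max(\pi_n(A),1)$ is nondecreasing in $n$ for every $A\in[b,a]$.*

*Proof.* Sufficiency in (a) and (b) follows from Theorem 3 and Lemma 5. Part (c) follows from Theorem 3 on $\{x<0\}$ and (4.3). Necessity follows from Lemma 5 and Theorem 8 below. □

**Remark.** In case (c), no criterion for (HM) can be independent of the spread. Take $\gamma=-1$, $u=1000$, $d=1/2$ and $p/q=2100$, so that $\pi^*>1$. For small costs $\pi_1>1$, and (c) gives (HM).

Now let $a>bu^2$. Then $v_1=w_1$ on the positive quadrant. At $(x,by)=(100,1)$ and for $n=1,2$,

$$\frac{\tilde A_n}{b}=\frac{E[Y_n(100+Y_n)^{-2}]}{E[(100+Y_n)^{-2}]},$$

where $Y_n$ is a product of $n$ returns. The two values are $946.0\ldots$ and $870.1\ldots$. Thus $A_2<A_1$ there, and (HM) fails.

## 5. Binomial model: failure of monotonicity at every spread

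We work on $\mathcal Q^*$. Let $(\theta_-,\theta_+)=(a,b)$ if $0<\pi^*<1$, and $(\theta_-,\theta_+)=(b,a)$ otherwise. In the variable $s$, the set $\{A_n=\theta_-\}$ lies on the left and $\{A_n=\theta_+\}$ on the right. Let $\theta_0$ be the value of $A_0$ on $\mathcal Q^*$.

Call $s$ a *trade point with price $\theta$ at horizon $n$* if $A_n(s)=\theta\in\{a,b\}$. Writing $[z]$ for the unit mass at $z$, define

$$\nu_{n,s}=\begin{cases}B_n^\theta\,[s+\log\theta]&\text{at a trade point with price }\theta,\\ p\,\nu_{n-1,s+h_+}+q\,\nu_{n-1,s-h_-}&\text{otherwise.}\end{cases}$$

This positive measure records the first trade point along each path of the walk with steps $h_+,-h_-$.

Call $s$ *generic* if $s+h_+\mathbb Z+h_-\mathbb Z$ contains no endpoint of any set $\{A_n=\theta\}$. This excludes countably many points. For generic $s$ and small $\varepsilon$,

$$F_n(s+\varepsilon)=\int g(z+\varepsilon)\,\nu_{n,s}(dz).\tag{5.1}$$

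Piecewise representations of this kind go back to [3]. The next lemma shows that (5.1) determines the measure.

**Lemma 7.** *Let $\eta$ be a finite signed measure with compact support in the domain of $g$. If $\int g(z+\varepsilon)\,\eta(dz)$ vanishes to infinite order at $\varepsilon=0$, then $\eta=0$.*

*Proof.* We have $(g\phi^j)'=g\,(j\phi^j+(\gamma-j)\phi^{j+1})$ and $\gamma\ne j$ for all $j\ge0$. So $g^{(k)}/g$ is a polynomial in $\phi$ of degree exactly $k$, and $g\eta$ annihilates all polynomials in $\phi$. Since $\phi$ is injective, the Weierstrass theorem applies. □

**Theorem 8.** *If $\gamma\pi^*(1-\pi^*)<0$, then (M) fails on $\mathcal Q^*$, for every spread.*

*Proof.* Suppose (M) holds. The plan is to show that $Q_n$ then becomes constant faster than the walk leaves the no-trade interval. This forces an exact cancellation among the measures $\nu_{n,s}$, which we rule out.

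**Step 1. Convergence.** By (M), the set $\{A_n=\theta_0\}$ shrinks as $n$ grows, and the other trade set expands. All $Q_n$ are monotone in the same direction.

Let $J$ be a compact interval of rays in $K'\cap\mathcal Q^*$ containing $\Sigma$ in its interior. For large $n$ the no-trade set is a nonempty interval $(\ell_n,r_n)\subset\Sigma$. Its endpoints are monotone, with limits $\ell\le r$.

Now $\gamma\phi$ is strictly decreasing. By Lemma 4, (2.4) and (3.2), for $s\in J$ and large $n$,

$$G_{n+1}\tilde\delta_n(s)\le\mathcal Pe_{n-1}(s)-c\,\tau_{n-1}\big|Q_{n-1}(s+h_+)-Q_{n-1}(s-h_-)\big|.\tag{5.2}$$

In particular $0\le\delta_n\le\max(\tilde\delta_n,0)\le E_n\delta_{n-1}$ on $J$, while $\delta_n=0$ off $J$. On $J$ an upward step has $E_n$-probability at least $c$, and boundedly many upward steps leave $J$. Hence $\sup\delta_n$ decays exponentially, and so does $\sup|A_{n+1}-A_n|$. The slope bound in Lemma 4 gives

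$$|\ell_n-\ell|+|r_n-r|\le Ce^{-cn}.\tag{5.3}$$

For large $n$, the range $\mathcal V_n$ of $Q_n$ is the interval with endpoints $B_{n+1}^{\theta_\pm}/B_n^{\theta_\pm}$. It is also the range of $v_{n+1}/v_n$ on $K$. The recursion (2.1) preserves order and commutes with positive constants, so $\mathcal V_{n+1}\subset\mathcal V_n$. Since $\sup\delta_n\to0$, these intervals shrink to a point $\Lambda>0$. Put $\omega_n=\tau_n|\mathcal V_n|$. Then $\tau_{n+1}\asymp\tau_n$, and by (2.4),

$$\int e_n\,ds+\sup_J|F_{n+1}-\Lambda F_n|+\max_\theta|B_{n+1}^\theta-\Lambda B_n^\theta|\le C\omega_n.\tag{5.4}$$

**Step 2. The case $r-\ell<H$ is impossible.** In this case $(r-h_+,\ell+h_-)$ meets $[\ell,r]$. So for large $n$ there is $s\in(\ell_n,r_n)$ whose successors $s\pm h_\pm$ are trade points with prices $\theta_\pm$ at both horizons $n-1$ and $n$. There $\mathcal Pe_{n-1}=0$. Also $\tilde\delta_n\ge0$, because $\delta_n\ge0$ and $b<A_n<a$. By (5.2), $Q_{n-1}$ is constant.

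Now let $n$ be the least index for which $Q_n$ is constant. By (2.3) and induction, $A_m=A_n$ on $\mathcal Q^*$ for all $m\ge n$. So the no-trade set at horizon $n$ is $(\ell,r)\ne\emptyset$, and $n\ge1$.

Choose a generic $s\in(\ell,r)\cap(r-h_+,\ell+h_-)$. Then

$$\nu_{n+1,s}=pB_n^{\theta_+}[z_+]+qB_n^{\theta_-}[z_-],\qquad z_\pm=s\pm h_\pm+\log\theta_\pm.$$

Here $z_-<z_+$ by Lemma 4, and $z_+-z_-\ne H$. By Lemma 7, $\nu_{n,s}$ is proportional to this measure.

The successor of $s$ with price $\theta_0$ at horizon $n$ has that price at horizon $n-1$ too. Let $s'$ be the other successor. Starting from $s$ at horizon $n$, repeat the step $s'-s$ until a trade point $s^\dagger$ is reached.

If its price were $\theta_0$, the other successor of its predecessor would also have price $\theta_0$. Then $\nu_{n,s}$ would have two atoms at distance $H$, which is false. So $s^\dagger$ has the other price. Its atom lies outside $[z_-,z_+]$ unless $s^\dagger=s'$. Therefore

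$$\nu_{n,s}=pB_{n-1}^{\theta_+}[z_+]+qB_{n-1}^{\theta_-}[z_-].$$

By proportionality, the monotone function $Q_{n-1}$ has the same value at both ends. It is constant, which contradicts the choice of $n$.

**Step 3. Weights for the killed walk.** From now on $I=(\ell,r)$ has length at least $H$. Give $\mathbb T=\mathbb R/H\mathbb Z$ its uniform probability measure. Discard the countably many $t$ that are not generic or whose orbit under rotation by $h_+$ meets $\ell$ or $r$.

Let $M(t)$ be the transition matrix of the walk from $I\cap(t+H\mathbb Z)$ to $I\cap(t+h_++H\mathbb Z)$. No row vanishes, because $|I|\ge H$.

Fix an integer $N>|I|/\min(h_+,h_-)$. Every product of $N$ consecutive matrices has positive entries. Indeed, the reachable points are consecutive lattice points. The path that goes up whenever it can stay in $I$ enters $(r-H,r)$ within $N$ steps and remains there, so it occupies the highest lattice point of $I$. The lowest is reached in the same way.

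By Birkhoff's theorem [2], matrices with all entries in $[\varepsilon,1]$ contract Hilbert's projective metric by a factor less than one, and have images of bounded diameter. Both bounds depend only on $\varepsilon$. Hence the normalized rows of $M(t-kh_+)\cdots M(t-h_+)$ converge, as $k\to\infty$, to one probability vector $\chi(t)$. It is measurable in $t$, its entries are at least $c$, and

$$\chi(t)M(t)=\beta(t)\chi(t+h_+),\qquad\min(p,q)\le\beta(t)\le1.$$

Put

$$\Gamma_n=t-nh_++H\mathbb Z,\qquad W_n(t)=\prod_{k=1}^n\beta(t-kh_+)^{-1},\qquad\psi_n=W_n(t)\chi(t-nh_+).$$

Then $\psi_n$ is a measure on $I\cap\Gamma_n$ with masses $\asymp W_n$, and

$$\psi_{n+1}\mathcal P=\psi_n\quad\text{on }I\cap\Gamma_n.\tag{5.5}$$

Let $\mathbb T_n$ consist of those $t$ for which $\operatorname{dist}(\Gamma_k,\{\ell,r\})>2k^{-2}$ for all $k\ge n$. Its complement has measure $O(1/n)$. For large $n$, $t\in\mathbb T_n$ and $k\ge n$, (5.3) gives the following property.

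**(S)** At horizons $k$ and $k+1$, all points within $k^{-2}$ of $s\in\Gamma_k$ have price $\theta_-$ if $s<\ell$, have price $\theta_+$ if $s>r$, and are not trade points if $s\in I$.

**Step 4. An exponential gain.** We claim that for some $t\in\bigcup_n\mathbb T_n$,

$$W_n(t)\,\omega_n=O(e^{-cn}).\tag{5.6}$$

Let $n$ be large, $t\in\mathbb T_n$ and $k\ge n$. Let $S_k\subset\Gamma_k$ be the set of successors of $I\cap\Gamma_{k+1}$, and let $O_k$ be the convex hull of $Q_k(S_k)$. Sum (5.2), with index $k+1$, against $\psi_{k+1}$. By (S) and (5.5),

$$0\le\langle\psi_{k+1},e_{k+1}\rangle\le\langle\psi_k,e_k\rangle-c\,W_k\tau_k|O_k|.\tag{5.7}$$

At a point of $I\cap S_{k+1}$ we have $Q_{k+1}=E_kQ_k\in O_k$. Thus $O_k$ meets $O_{k+1}$.

Among $S_k,\dots,S_{k+N}$, one set contains a point to the left of $I$ and one contains a point to the right. This is seen by following constant steps. So the interval $O_k\cup\dots\cup O_{k+N}$ contains the lower endpoint of some $\mathcal V_j$ and the upper endpoint of some $\mathcal V_{j'}$, with $k\le j,j'\le k+N$. By nestedness,

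$$|\mathcal V_{k+N}|\le|O_k|+\dots+|O_{k+N}|.$$

Both $W_k$ and $\tau_k$ change by bounded factors in one step. Summing (5.7) therefore yields

$$\sum_{m\ge n+N}\frac{W_m(t)}{W_n(t)}\,\omega_m\le C\sum_{s\in I\cap\Gamma_n}e_n(s).$$

Average this over $\mathbb T_n$. The right side averages to at most $C_0\omega_n$, by (5.4). Let $\sigma=-\int_{\mathbb T}\log\beta$. As $\log\beta$ is bounded, the average of $\log(W_m/W_n)$ is at least $(m-n)(\sigma-C/n)$. Jensen's inequality gives, for every $\varepsilon>0$ and all large $n$,

$$\sum_{m\ge n+N}e^{(\sigma-\varepsilon)m}\omega_m\le C_0\,e^{(\sigma-\varepsilon)n}\omega_n.$$

The constant $C_0$ does not depend on $\varepsilon$.

The tails $T_n=\sum_{m\ge n}e^{(\sigma-\varepsilon)m}\omega_m$ are thus finite and satisfy $T_{n+N}\le\frac{C_0}{1+C_0}T_n$. Taking $\varepsilon<N^{-1}\log(1+1/C_0)$, we get $\omega_n=O(e^{-(\sigma+2c)n})$ for some $c>0$. By the ergodic theorem, $n^{-1}\log W_n$ converges almost everywhere to a function with mean $\sigma$. The limit is at most $\sigma$ on a set of positive measure. This proves (5.6), and we fix such a $t$.

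If $h_+/h_-$ is rational, we enlarge the lattices. Write $h_+=ih$ and $h_-=jh$ with $i,j$ coprime, and put $\Gamma=t+h\mathbb Z$. By Step 3, the killed transition matrix on $I\cap\Gamma$ is irreducible. Let $\beta_*$ be its Perron root and $\psi$ a positive left eigenvector. Pairing (5.5) with a positive right eigenvector gives $W_n\asymp\beta_*^{-n}$. We replace $\Gamma_n$ by $\Gamma$ and $\psi_n$ by $\beta_*^{-n}\psi$. Then (5.5) and (S) remain true for large indices, and the masses of $\psi_n$ are still $\asymp W_n$.

**Step 5. Exact cancellation.** Fix a large $n_0$, and for $n\ge n_0$ put

$$\eta_n=\sum_{s\in I\cap\Gamma_n}\psi_n(s)\,(\nu_{n+1,s}-\Lambda\nu_{n,s}).$$

By (S) and (5.5),

$$\eta_{n+1}-\eta_n=\sum_{s\in\Gamma_n\setminus I}(\psi_{n+1}\mathcal P)(s)\,\big(B_{n+1}^{\theta}-\Lambda B_n^{\theta}\big)\,[s+\log\theta],\tag{5.8}$$

where $\theta=\theta_-$ for $s<\ell$ and $\theta=\theta_+$ for $s>r$. By (5.4) and (5.6), $\eta_n$ converges exponentially fast in total variation to a measure $\eta$. All the supports lie in one compact subset of the domain of $g$, since $[\ell,r]\subset J$.

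For some $\varepsilon_0>0$ and all $|\varepsilon|\le\min(\varepsilon_0,n^{-2})$,

$$\int g(z+\varepsilon)\,\eta_n(dz)=\sum_{s\in I\cap\Gamma_n}\psi_n(s)\,(F_{n+1}-\Lambda F_n)(s+\varepsilon).$$

Indeed, this holds at $n_0$ by (5.1), and by (S) both sides have the same increments afterwards. The right side is $O(e^{-cn})$. Hence $\int g(z+\varepsilon)\,\eta(dz)=O(e^{-cn})$ for $|\varepsilon|\le n^{-2}$. Lemma 7 gives

$$\eta=0.\tag{5.9}$$

**Step 6. Contradiction for irrational $h_+/h_-$.** The lattices $\Gamma_n$, $n\ge n_0$, are disjoint and have dense union. So the locations of the left terms in (5.8) are distinct and dense in an interval of length $h_-$. Those of the right terms are distinct and dense in an interval of length $h_+\ne h_-$. The measure $\eta_{n_0}$ has finitely many atoms.

In the longer interval, infinitely many locations are therefore shared with no other term. By (5.9), the corresponding price $\theta$ satisfies $B_{n+1}^\theta/B_n^\theta=\Lambda$ infinitely often. This quotient is an endpoint of $\mathcal V_n$ and is monotone in $n$, so it equals $\Lambda$ eventually. Only finitely many nonzero terms of this kind remain, and the same argument now applies to the other price. Thus $Q_n\equiv\Lambda$ for all $n\ge n_1$, say.

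For $s\in I\cap\Gamma_0$, Lemma 7 gives $\nu_{n,s}=\Lambda^{n-n_1}\nu_{n_1,s}$, so the number of atoms of $\nu_{n,s}$ is bounded. But the no-trade set is $I$ at all horizons $n\ge n_1$. The walk can stay in $I$ arbitrarily long and then leave on the left, and different exit times give different atoms. This is a contradiction.

**Step 7. Contradiction for rational $h_+/h_-$.** Write $\Gamma=\{s_k\}$ with $s_k=s_0+kh$ and $I\cap\Gamma=\{s_1,\dots,s_m\}$. Then $m\ge i+j$. All increments (5.8) are supported on

$$\Theta=\{s_k+\log\theta_-:1-j\le k\le0\}\cup\{s_k+\log\theta_+:m<k\le m+i\}.$$

Let $\zeta_n=\sum_s\psi(s)\nu_{n,s}(\Theta^c)$. The recursion for $\nu$ gives $\zeta_{n_0+1}=\beta_*\zeta_{n_0}$, whereas (5.9) gives $\zeta_{n_0+1}=\Lambda\zeta_{n_0}$.

By (2.4), the steps that leave $I$ contribute enough to give $\langle\psi,F_{n+1}\rangle\ge(\beta_*+c)\langle\psi,F_n\rangle$. Letting $n\to\infty$ shows that $\Lambda>\beta_*$. Hence $\zeta_{n_0}=0$. In other words, along every path from $I\cap\Gamma$ at horizon $n_0$, the first trade point has its atom in $\Theta$.

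The rest of the argument is invariant under reversing the line, so assume $\theta_0=\theta_+$. The steps that stay in $I'=\{s_1,\dots,s_{i+j}\}$ form a permutation of $I'$. Let $n<n_0$ be the largest horizon at which $I'$ contains a trade point. Every point of $I'$ can be reached at horizons $n$ and $n+1$ without meeting an earlier trade point.

By (M), a trade point in $I'$ has price $\theta_+$. So $s_{i+j}$ has price $\theta_+$ at horizon $n$. Its atom is below the second block of $\Theta$, and must belong to the first. Consequently

$$s_{i+j}+\log\theta_+\le s_0+\log\theta_-,\qquad\min\Theta=s_{1-j}+\log\theta_-.\tag{5.10}$$

From $s_j$ at horizon $n+1$, step down until a trade point $s^\dagger\le s_0$ is reached. By (5.10), its atom would lie below $\min\Theta$ if its price were $\theta_+$, or if $s^\dagger\le s_{-j}$. So $s^\dagger=s_0$ and $A_n(s_0)=\theta_-$. Now (5.10) reads $R_n(s_0+H)\le R_n(s_0)$, which contradicts Lemma 4. □

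## 6. Binomial model: explicit solution for small spreads

With $\theta_0,\theta_\pm$ as in Section 5, put

$$\alpha_0(A)=\frac{A/\theta_0-d}{u-d},\qquad\alpha(A)=\frac{A-d\theta_-}{u\theta_+-d\theta_-},$$

$$k_+=p^{1-\mu}\alpha^\mu,\qquad k_-=q^{1-\mu}(1-\alpha)^\mu,\qquad\mathbf M=\begin{pmatrix}k_+(\theta_+)&k_-(\theta_+)\\k_+(\theta_-)&k_-(\theta_-)\end{pmatrix}.$$

**Theorem 9.** *Let $\pi^*\notin\{0,1\}$. There is $\bar\lambda>0$, depending only on $p,u,d,\gamma$, such that for $0<\lambda_0,\lambda_1<\bar\lambda$, all $A\in[b,a]$ and all $n\ge1$,*

$$\begin{aligned}D_1(A)&=p^{1-\mu}\alpha_0(A)^\mu+q^{1-\mu}(1-\alpha_0(A))^\mu,\\ D_{n+1}(A)&=\big(k_+(A),k_-(A)\big)\,\mathbf M^{n-1}\begin{pmatrix}D_1(\theta_+)\\D_1(\theta_-)\end{pmatrix}.\end{aligned}\tag{6.1}$$

*Proof.* Choose a compact $s$-interval $J$ around the ray of $(1-\pi^*,\pi^*)$, shorter than $\min(h_+,h_-)$, on which $x+dy$ and $x+uy$ are positive. If $\rho,\theta,\theta',A$ are close enough to one, the function

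$$f=p\rho^{1-\gamma}U(x+u\theta y)+qU(x+d\theta'y)$$

has its maximum on $x+Ay=1$ in the interior of $J$. The maximum is computed as in (4.2).

On $J$ we have $w_1=f$ with $\rho=1$ and $\theta=\theta'=\theta_0$. A local maximum of a concave function is global, so this gives $D_1$.

Let $\rho_n=D_n(\theta_+)/D_n(\theta_-)$. Suppose that the maximizers of $w_n$ lie in $J$ and that $\rho_n$ is close to one. Then $J\pm h_\pm$ consists of trade points with price $\theta_\pm$. So on $J$, $w_{n+1}$ is a multiple of $f$ with $(\rho,\theta,\theta')=(\rho_n,\theta_+,\theta_-)$. Its maximizers lie in $J$, and $D_{n+1}=k_+D_n(\theta_+)+k_-D_n(\theta_-)$. In particular

$$\rho_{n+1}=\Psi(\rho_n),\qquad\Psi(\rho)=\frac{k_+(\theta_+)\rho+k_-(\theta_+)}{k_+(\theta_-)\rho+k_-(\theta_-)}.$$

This value lies between $k_+(\theta_+)/k_+(\theta_-)$ and $k_-(\theta_+)/k_-(\theta_-)$. These two numbers and $\rho_1$ tend to one as the costs vanish. The induction therefore closes with a threshold independent of $n$. □

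**Corollary 10.** *Let $\gamma\pi^*(1-\pi^*)<0$. For all sufficiently small positive costs and every $A\in[b,a]$, the increments $\pi_{n+1}(A)-\pi_n(A)$, $n\ge2$, are nonzero and alternate in sign. In particular this holds for both trading boundaries.*

*Proof.* By (6.1) and Lemma 5(ii),

$$\pi_{n+1}(A)=A\alpha'(A)\,\frac{\rho_nk_+/\alpha-k_-/(1-\alpha)}{\rho_nk_++k_-},$$

which is strictly increasing in $\rho_n$. The determinant of $\mathbf M$ has the sign of $\mu(\theta_+-\theta_-)$, which is the sign of $\gamma\pi^*(1-\pi^*)$. So $\Psi$ is strictly decreasing. It remains to show that $\rho_1$ differs from the positive fixed point $\rho_*$ of $\Psi$.

The formulas for $\rho_1$ and $\rho_*$ depend on the costs only through the ratio $\xi$ of the other price to $\theta_0$. Suppose $\theta_0=\theta_+$. The entries of $\mathbf M$ are positive and analytic for $\xi$ in a neighbourhood of $[d,1]$, and so is $\rho_*$. The function $\rho_1$ is analytic on $(d,u)$. As $\xi\downarrow d$ we have $\alpha_0(\theta_-)\to0$, so $1/\rho_1$ has unbounded derivative, because $\mu<1$ and $\mu\ne0$. Thus $\rho_1-\rho_*$ is not identically zero, and its zeros do not accumulate at $\xi=1$.

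If $\theta_0=\theta_-$, argue in the same way on $[1,u]$. There $\rho_1$ has unbounded derivative as $\xi\uparrow u$. □

## References

[1] Bayer, C. and Veliyev, B. (2012). Utility maximization in a binomial model with transaction costs: a duality approach based on the shadow price process. arXiv:1209.5175.

[2] Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85** 219–227.

[3] Boyle, P. P. and Lin, X. S. (1997). Optimal portfolio selection with transaction costs. *N. Amer. Actuar. J.* **1**(2) 27–39.

[4] Chiang, T.-S., Shiu, S.-Y. and Sheu, S.-J. (2007). Price systems for markets with transaction costs and control problems for some finance problems. arXiv:math/0702828.

[5] Constantinides, G. M. (1979). Multiperiod consumption and investment behavior with convex transactions costs. *Management Sci.* **25** 1127–1137.

[6] Dai, M. and Yi, F. (2009). Finite-horizon optimal investment with transaction costs: a parabolic double obstacle problem. *J. Differential Equations* **246** 1445–1469.

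[7] Gennotte, G. and Jung, A. (1994). Investment strategies under transaction costs: the finite horizon case. *Management Sci.* **40** 385–404.

[8] Li, J. (2026). Spread comparative statics in finite-horizon portfolio choice with constant relative risk aversion and consumption. arXiv:2612.37101.

[9] Quek, G. and Atkinson, C. (2017). Portfolio selection in discrete time with transaction costs and power utility function: a perturbation analysis. *Appl. Math. Finance* **24**.

[10] Sass, J. (2005). Portfolio optimization under transaction costs in the CRR model. *Math. Methods Oper. Res.* **61** 239–259.
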